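\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{At Finite Precision, Narrowing a ReLU Network\\ Costs a Factor of Its Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{vys} approximate any ReLU network of width $n$ and depth $L$ on $\R^d$ by a network of width $O(d)$, losing a factor of about $L$ in the number of parameters. Their bound on its description length is about $n^3L^3$ bits. They ask whether this bound, and the factor $L$, can be improved. We show that the optimal bit complexity is $\Theta(n^2L^2\log(nB)+n^2L\log(1/\epsilon))$ for target weights bounded by $B$ and accuracy $\epsilon$, and we attain it with weights in $\{0,\pm\frac12,\pm1,\pm2\}$.

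We then consider targets whose weights already lie in this set, where counting cannot explain the factor $L$. We construct such a target with one input and $\tO(m)$ nonzero weights. Any narrow network of $T$ bits that approximates it to constant accuracy yields Boolean circuits of size $\tO(T+m)$ that detect cycles of any fixed length in directed graphs with $m$ edges. Under the non-uniform $k$-Cycle Hypothesis, narrowing can therefore square the description length, and the exponent $2$ is tight. Removing the hypothesis would require new circuit lower bounds. Finally, with unrestricted weights, we prove that the factor $L$ is necessary for every construction that computes the target's individual neurons.
\end{abstract}

\section{Introduction}

Making a ReLU network shallower can increase its size exponentially \citep{eldan,telgarsky}. \citet{lu} asked whether making it narrower can be as costly, and \citet{vys} showed that it cannot. Ignoring logarithmic factors, they approximate any target of width $n$ and depth $L$ by a network of width $O(d)$ with $n^2L^2$ parameters, where $d$ is the input dimension. The target has up to about $n^2L$ parameters, so the loss is a factor of $L$.

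Their narrow network uses weights with about $nL$ digits, which gives a bound of $n^3L^3$ on its description length. Their variant with bounded weights has $n^3L^3$ parameters. They ask whether these two bounds can be improved (Section 3.4 there), and whether the factor $L$ and the logarithmic factors are needed at all (Section 6 there). We study these problems through the following question:
\begin{quote}
\emph{How much longer must the description of a network become when the network is made narrow?}
\end{quote}

Call a network \emph{simple} if all its weights and biases lie in $\{0,\pm\frac12,\pm1,\pm2\}$.

\begin{theorem}[Informal]\label{thm:informal}
\leavevmode
\begin{enumerate}
\item Every network on $[-1,1]^d$ with width $n$, depth $L$ and weights in $[-B,B]$ is approximated to accuracy $\epsilon$, on $99\%$ of the inputs, by a simple network of width $O(d)$ with
\[
O\big(n^2L^2\log(nB)+n^2L\log(1/\epsilon)\big)
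\]
parameters and bits. The number of bits is optimal up to a constant factor.
\item There is a simple network with $\tO(m)$ nonzero weights and depth $L=\tilde\Theta(m)$ whose approximations of width $m^{o(1)}$ need $m^{2-o(1)}$ bits, assuming the non-uniform $k$-Cycle Hypothesis. This holds for one uniformly distributed input, outputs in $[0,1]$, and constant accuracy. Constant width and $\tO(m^2)$ bits suffice.
\end{enumerate}
\end{theorem}

The first part replaces $n^3L^3$ by the optimal $n^2L^2$, both for bit complexity and for weights from a fixed finite set. Its lower bound is a counting argument: about $L$ digits of each real weight can affect the output. One might therefore expect the factor $L$ to disappear when the target has short weights. The second part says that, under the hypothesis, it does not. The obstacle is computational. Narrow networks are only as strong as Boolean circuits of about the same description length, while wide networks count closed walks in sparse graphs at nearly linear size.

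We also show that this second loss comes from the target's width: for rational targets it is at most $\poly(n)$, up to logarithmic factors, whatever the depth. We do not settle the question of \citet{vys} when the narrow network has arbitrary real weights and only its parameters are counted. In that model we prove an $\Omega(L^2)$ bound for constructions that, like theirs, compute every neuron of the target.

\subsection*{Related Work}

\paragraph{Narrowing and quantization.}
The closest work is \citet{vys}. Our upper bound follows their plan of storing a layer in one number, and like them we extract digits with the folding map of \citet{telgarsky}. \citet{stier} studies the narrowing of shallow networks. \citet{osb} trade weight precision for depth, without reducing the width. \citet{ob} determine the covering numbers of networks with bounded weights. The lower bound in the first part of Theorem~\ref{thm:informal} is their packing argument, adapted to approximation in probability. Our contribution there is the matching narrow construction.

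\paragraph{Networks and Boolean computation.}
\citet{ss} simulate Turing machines by networks of constant width, and we use their stack encoding. \citet{vrps} show that certain lower bounds for networks would imply open circuit lower bounds. To evaluate narrow networks quickly, we combine the rounding of \citet{ft} with the divide-and-conquer scheme of fast gcd algorithms \citep{sch71}. Quasi-linear lattice reduction is due to \citet{nsv}; we include a proof of the weak form that we need. \citet{bs} use related gcd ideas for the word problem in mapping class groups, which act by piecewise linear maps.

\paragraph{Cycle detection.}
The $k$-Cycle Hypothesis was formulated by \citet{ancona}. It reflects the fact that the exponents of the algorithms for sparse directed graphs approach $2$ as $k$ grows \citep{yz,dvv}. Our reduction uses color coding \citep{ayz} and the random self-reduction of polynomials \citep{lipton,gs}, which \citet{ball} applied to fine-grained complexity. Packing a vector into a long number is the classical Kronecker substitution. See \citet{lz} for its use in matrix multiplication with unit-cost arithmetic.

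\section{Preliminaries}

Logarithms are in base $2$, and $\tO(t)$ means $t$ times a fixed power of $\log t$. We write $\sigma(z)=\max\{0,z\}$ and $\clip(z)=\sigma(z)-\sigma(z-1)$.

\subsubsection*{Neural Networks}
A network of depth $L$ is a composition of $L$ affine maps, with $\sigma$ applied coordinatewise after each but the last. All arithmetic is exact. The \emph{width} is the largest dimension of a layer, the input included. We use three measures of cost.
\begin{itemize}
\item The \emph{number of parameters} counts all entries of the weight matrices and bias vectors, including zeros.
\item The \emph{size} counts the neurons, including the inputs, and the nonzero weights.
\item The \emph{bit complexity} of a rational network is the length of a list of its neurons, layer by layer, with their biases and nonzero incoming weights. Source indices, numerators and denominators are written in binary.
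\end{itemize}
A simple network of size $S$ has bit complexity $O(S\log S)$. A layer described by $t$ bits has absolute row sums at most $2^t$. Hence a network of bit complexity $T$ is $2^T$-Lipschitz in $\ell_\infty$.

We say that $\Ncal$ \emph{$(\epsilon,\delta)$-approximates} $\Ncal_0$ under $\Dcal$ if $\Pr_{x\sim\Dcal}[|\Ncal(x)-\Ncal_0(x)|>\epsilon]\le\delta$.

\subsubsection*{Circuits and Machines}
Circuits are Boolean with fan-in two. A randomized circuit also receives random bits, and must be correct with probability at least $2/3$ on each input. Running times refer to multitape Turing machines. We use the following known results.
\begin{itemize}
\item[(F1)] Multiplication and division with remainder of $t$-bit integers take time $\tO(t)$ \citep{ss71}.
\item[(F2)] Given a positive definite binary quadratic form with $t$-bit integer coefficients, one can find in time $\tO(t)$ a unimodular matrix, with $O(t)$-bit entries, whose first column minimizes the form on $\Z^2\setminus\{0\}$ \citep{sch91}.
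\item[(F3)] Time $t$ can be simulated by circuits of size $O(t\log t)$ \citep{pf}. A given circuit of size $t$ can be evaluated in time $\tO(t)$ \citep{pip}.
\end{itemize}

\section{The Optimal Bit Complexity for Real Targets}\label{sec:real}

We first show that the parameter bound of \citet{vys} can be attained with simple weights, under any input distribution.

\begin{theorem}\label{thm:upper}
Let $A,B\in\mathbb N$ and $\epsilon,\delta\in(0,\frac12]$. Let $\Ncal_0:\R^d\to\R$ have width $n$, depth $L$, size $S$, and weights and biases in $[-B,B]$. Put
\[
c=L\log(2nB)+\log\frac{A}{\epsilon\delta}.
\]
Under any distribution on $[-A,A]^d$, the network $\Ncal_0$ is $(\epsilon,\delta)$-approximated by a simple network of width $O(d)$ whose depth, number of parameters and bit complexity are all $O(n^2Lc)$. It is also $(\epsilon,\delta)$-approximated by a simple network of width $O(d)$ and size $O(Sc\log S)$.
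\end{theorem}

\begin{theorem}\label{thm:count}
Let $n,L\ge60$, $d\le n$, $B\ge1$ and $\epsilon\in(0,\frac12]$. There is a network of width at most $n$, depth at most $L$, and weights and biases in $[-B,B]$, such that every rational network that $(\epsilon,\frac1{100})$-approximates it under the uniform distribution on $[-1,1]^d$ has bit complexity
\[
\Omega\big(n^2L^2\log(nB)+n^2L\log(1/\epsilon)\big).
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:real}. The construction keeps numbers in two forms. Stored values lie on a stack whose encoding has gaps, so a digit can be read with constant weights. The value in use is an ordinary integer, which can be multiplied by a $c$-digit constant with $O(c)$ doublings and additions. Repeated folding converts it back in $O(c)$ layers. Each target weight thus costs $O(c)$ simple layers.

\section{A Quadratic Gap for Targets With Simple Weights}\label{sec:gap}

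A simple target of size $S$ has a description of $\tO(S)$ bits. Theorem~\ref{thm:upper} turns it into a narrow network of $\tO(SL)$ bits, for constant $A,\epsilon,\delta$. We now show what an improvement would imply.

In the \emph{closed $k$-walk problem} we are given a directed graph as a list of edges, with loops and repetitions allowed, and vertex sets $U_1,\dots,U_k$. We must count the walks $v_1\to\dots\to v_k\to v_1$ with $v_i\in U_i$. The next theorem is unconditional.

\begin{theorem}\label{thm:gap}
There is a constant $C$ such that for every sufficiently large power of two $m$ there is a simple network $F_m:[0,1]\to[0,1]$, of size $\tO(m)$ and depth at least $m$, with the following property. Suppose that a network of width $w$ and bit complexity $T$ is a $(\frac13,\frac1{100})$-approximation of $F_m$ under the uniform distribution. Then for every $k\le\sqrt{\log m}$, the closed $k$-walk problem on $m/2$ vertices and $m/2$ edges has a randomized circuit of size
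\[
\tO\big(w^C(T+m)\big).
\]
\end{theorem}

We use the circuit version of the hypothesis of \citet{ancona}.

\begin{hypothesis}[Non-uniform $k$-Cycle]\label{hyp}
For every $\eta>0$ there is a $k\ge3$ such that no family of randomized circuits of size $O(m^{2-\eta})$ decides whether a directed graph with at most $m$ vertices and $m$ edges contains a cycle of length $k$.
\end{hypothesis}

\begin{corollary}\label{cor:gap}
Assume Hypothesis~\ref{hyp}. For every $\eta\in(0,1)$ there are infinitely many $m$ such that every network of width at most $m^{\eta/(2C)}$ that $(\frac13,\frac1{100})$-approximates $F_m$ under the uniform distribution has bit complexity at least $m^{2-\eta}$.
\end{corollary}

\begin{proof}
Otherwise, for each fixed $k$ and all large $m$, Theorem~\ref{thm:gap} gives circuits of size $\tO(m^{2-\eta/2})$ for the closed $k$-walk problem. Pad the given graph with isolated vertices and loops. Color its vertices independently with $2^{\lceil\log k\rceil}$ colors, and let $U_i$ be the $i$-th color class. Every counted walk is then a $k$-cycle, and a given $k$-cycle is counted with probability at least $(2k)^{-k}$. After reducing the circuit's error by majority votes, $O_k(1)$ repetitions detect a $k$-cycle. This contradicts the hypothesis at $\eta/3$.
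\end{proof}

By Theorem~\ref{thm:upper}, constant width and $\tO(m^2)$ bits suffice for $F_m$, so the exponent is tight. In particular, under the hypothesis, a narrow network with $m^{o(1)}$ bits per weight needs $SL^{1-o(1)}$ parameters, where $S$ and $L$ are the size and depth of $F_m$. This comparison charges the target only for its nonzero weights.

\subsection{Proof Intuition}
The proof of Theorem~\ref{thm:gap} is in Appendix~\ref{app:gap}. It has three parts.

\subsubsection*{Computing a Trace With a Wide Network}
The digits of the input describe polylogarithmically many sparse $m\times m$ matrices, with product $P$. Applying $P$ to one vector takes $\tO(m)$ operations, and the obvious way to find $\tr P$ applies it to $m$ vectors. The network applies it only to $y=(t,t^2,\dots,t^m)$, where $t$ is a small power of two. It then forms
\[
\sum_{i=0}^{m-1}t^{m-1-i}(Py)_i=\sum_{i,j=0}^{m-1}P_{ij}\,t^{m-i+j}.
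\]
The trace is the middle block of digits. Creating and reading these long numbers takes about $m$ layers, but most of those layers are thin. Only polylogarithmically many have width about $m$. The output is one parity of the digits of the trace, selected by further input digits. We call this Boolean function $g_m$.

\subsubsection*{Evaluating a Narrow Network}
A narrow network also computes with long numbers, so its forward pass can take $T^2$ bit operations. That is too slow for the reduction. However, a block of layers described by $k$ bits only tests the signs of linear forms with about $k$ digits. Its input can be replaced by a vector with $\poly(w)k$ digits on which all these signs are the same. Doing this recursively finds the whole activation pattern in time $\tO(\poly(w)T)$.

\subsubsection*{From Random Inputs to Graphs}
The approximating network is correct only on most inputs. The trace is a polynomial of low degree in the matrix entries, so its value at any point can be recovered from noisy values on a random line. Finally, sorting networks write any sparse adjacency matrix as a short product of matrices of the required form.

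\subsection{On the Role of the Width and of the Hypothesis}

\begin{proposition}\label{prop:converse}
\leavevmode
\begin{enumerate}
\item[(a)] Under any distribution on $[-A,A]^d$, a rational target of width $n$ and bit complexity $T_0$ is $(\epsilon,\delta)$-approximated by a simple network of width $O(d)$ and size $\tO\big(\poly(n)(T_0+\log\frac A{\epsilon\delta})\big)$.
\item[(b)] If $g_m$ has a circuit of size $t$, then $F_m$ is $(0,1/m)$-approximated under the uniform distribution by a simple network of constant width and size $\tO(t+m)$.
\end{enumerate}
\end{proposition}

By (a), a rational target that loses a polynomial factor must have polynomial width. By (b), an unconditional lower bound of $m^{1+\eta}$ for $F_m$ would be a superlinear circuit lower bound for $g_m$. This function is computable in polynomial time, and such bounds are a long-standing open problem.

Several fine-grained hypotheses were refuted in 2026; see, for example, \citet{fischer} and \citet{alman}. We know of no refutation of the $k$-Cycle Hypothesis. Theorem~\ref{thm:gap} also gives the quadratic gap under a weaker assumption: that \emph{counting} closed walks of \emph{growing} length has no circuits of size $O(m^{2-\eta})$ for any $\eta>0$.

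\section{A Lower Bound With Unrestricted Weights}\label{sec:track}

We now allow arbitrary real weights, and restrict the form of the construction. Say that $\Ncal$ \emph{tracks} $\Ncal_0$ if each hidden neuron of $\Ncal_0$ can be assigned a scalar multiple of a hidden neuron of $\Ncal$ so that, with probability at least $1/2$ over uniform $x\in[0,1]$, all these pairs differ by at most $1/3$. The network of \citet{vys} tracks its target. For a simple target with one input and constant width, it has width $10$ and depth $O(L^2)$.

\begin{theorem}\label{thm:track}
For every $w$ and arbitrarily large $L$, there is a simple network with one input, width $O(w)$ and depth $L$, such that every network of width $w$ that tracks it has depth $\Omega_w(L^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:track}. The values of $w+1$ neurons in nearby layers of a width-$w$ network lie on few hyperplanes. We choose a target for which exponentially many are needed. The tracking assumption cannot be dropped for this target, since Proposition~\ref{prop:converse}(a) approximates its output at constant width and size $\tO_w(L)$.

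\section{Discussion}

We determined the bit complexity of narrowing real targets up to a constant factor. For targets with simple weights, we showed that the worst-case cost is quadratic under the non-uniform $k$-Cycle Hypothesis. Width cannot give the exponential savings that depth gives, but under this hypothesis it gives the largest polynomial savings that Theorem~\ref{thm:upper} allows.

Two questions remain. The first is whether the factor $L$ is needed at constant accuracy when the narrow network has arbitrary real weights and need not track the target. The second is the true dependence on $n$ in Proposition~\ref{prop:converse}(a), which would determine the cost of narrowing dense targets with short weights.

\appendix

\section{Proofs from Section~\ref{sec:real}}\label{app:real}

\subsection{Programming Simple Networks}

A \emph{register} is a neuron whose value is carried to the next layer with weight $1$. A signed value is the difference of two registers. An \emph{instruction} is a fixed expression built from registers, dyadic constants, addition, multiplication by dyadic constants, and $\sigma$. It takes $O(1)$ simple layers and $O(1)$ extra width. For bits $\beta,\gamma$ and $y\in[0,1]$, examples are
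\begin{equation}\label{eq:gate}
\beta y=\sigma(y+\beta-1),\qquad \beta\oplus\gamma=\beta+\gamma-2\sigma(\beta+\gamma-1).
\end{equation}
By doubling and adding, $O(k)$ instructions create a fixed $k$-digit integer, or multiply a register by it.

Following \citet{ss}, a \emph{stack} of bits $\beta_1,\dots,\beta_k$ is a register with value $z=\sum_i(2\beta_i+1)4^{-i}$. Its top bit is $\beta_1=\clip(4z-2)$, and $\clip(4z)$ indicates whether it is nonempty. Popping gives $4z-2\beta_1-1$, and pushing $\beta$ gives $(z+2\beta+1)/4$. Placing it on top of a stack $z'$ gives $z+4^{-k}z'$. With $O(1)$ auxiliary registers, $O(k)$ instructions move, copy or reverse a $k$-bit word at the top of a stack, or convert it into the integer it represents.

\begin{lemma}\label{lem:digits}
Let $k\ge1$ and $e\ge0$ be integers. There is a program of $O(k+e)$ instructions on $O(1)$ registers that pushes the $k$ binary digits of $\lfloor y/2^e\rfloor$ onto a stack, for every $y\in[0,2^{k+e}]$ at distance at least $\frac12$ from $2^e\Z$.
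\end{lemma}

\begin{proof}
Create $\pi=2^{k+e-1}$ and $\beta=0$. Repeat $k$ times:
\[
\gamma\gets\clip(y-\pi+\tfrac12),\quad \beta\gets\beta\oplus\gamma,\quad\text{push }\beta,\quad y\gets y-2\sigma(y-\pi),\quad \pi\gets\pi/2.
\]
At the start of round $i$ we have $\pi=2^{k+e-i}$, and by induction $y\in[0,2\pi]$ is at distance at least $\frac12$ from $2^e\Z$. So $\gamma$ is the leading digit of the $(k-i+1)$-digit number $\lfloor y/2^e\rfloor$. If $\gamma=0$, then $y$ is unchanged. If $\gamma=1$, then $y$ becomes $2\pi-y$, which preserves the distance and complements all these digits. Before its update, $\beta$ is the parity of the number of earlier complementations. Hence the pushed bit is the $i$-th digit of the original number.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $M$ be a power of two and $k\ge1$. Each of the following maps has a simple network of width $O(M)$, depth $O(Mk)$ and size $O(Mk\log(2M))$, with $O(M^2k)$ parameters:
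\begin{enumerate}
\item[(a)] $(y_0,\dots,y_{M-1})\mapsto\sum_j2^{-kj}y_j$, for $y_j\ge0$;
\item[(b)] $y\mapsto(2^{-kj}y)_{0\le j<M}$, for $y\ge0$;
\item[(c)] with $k=1$, the map from a stack of $M$ bits to the vector of these bits.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), in round $e=0,\dots,\log M-1$, replace each consecutive pair $(y,y')$ by $y+2^{-k2^e}y'$. For (b), run through $e$ in decreasing order and replace each value $y$ by $(y,2^{-k2^e}y)$. For (c), run through $e$ in decreasing order and split each stack by moving its top $2^e$ bits to a new stack. This produces the bits in a known order. In each case round $e$ has $O(k2^e)$ layers, each with $O(M/2^e)$ neurons and nonzero weights. Summing over $e$ gives the bounds.
\end{proof}

\begin{lemma}\label{lem:encode}
Let $\Dcal$ be a distribution on $[-A,A]^d$, let $c_0\in\mathbb N$, and put $c_1=c_0+\log(2Ad/\delta)$. There is a simple network that, with probability at least $1-\delta$ over $x\sim\Dcal$, outputs a stack holding nonnegative integers $X_1,\dots,X_d$, in words of a fixed length $O(c_1)$, such that
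\[
|2^{-c_0}X_i-A-x_i|\le2^{-c_0}\quad\text{for all }i.
\]
It has width $O(d)$ and size $O(dc_1\log(2d))$. Its number of parameters and bit complexity are $O(d^2c_1)$.
\end{lemma}

\begin{proof}
Put $e=\lceil\log(d/\delta)\rceil$ and $y_i=2^{c_0+e}(x_i+A)+u$, where $u\in\{0,\dots,2^e-1\}$. For each $x$ and $i$, at most one $u$ puts $y_i$ at distance less than $\frac12$ from $2^e\Z$. By averaging, there is a fixed $u$ for which this happens for some $i$ with probability at most $d2^{-e}\le\delta$. Compute the $y_i$ in parallel, apply Lemma~\ref{lem:digits} to obtain $X_i=\lfloor y_i/2^e\rfloor$, and concatenate the stacks by Lemma~\ref{lem:tree}(a). The bit complexity is $O(dc_1\log^2(2d))=O(d^2c_1)$.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $R=(n+1)B$ and $c_0=\lceil\log(3LAR^L/\epsilon)\rceil=O(c)$. Round all weights and biases toward zero to multiples of $2^{-c_0}$. Run the rounded network on the vector $(2^{-c_0}X_i-A)_i$ from Lemma~\ref{lem:encode}, rounding each hidden activation down to a multiple of $2^{-c_0}$.

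The true values in layer $\ell$ have magnitude at most $AR^\ell$. The largest error $e_\ell$ in that layer therefore satisfies $e_0\le2^{-c_0}$ and
\[
e_\ell\le nBe_{\ell-1}+2^{-c_0}(nAR^{\ell-1}+2)\le Re_{\ell-1}+2^{1-c_0}AR^\ell.
\]
Thus $e_\ell\le(2\ell+1)2^{-c_0}AR^\ell\le\epsilon$. It remains to carry out the rounded computation exactly.

Store a hidden layer as a stack of $O(c)$-bit words, holding its activations multiplied by $2^{c_0}$. If $X_j$ are the stored integers, then $2^{2c_0}$ times a preactivation in the next layer equals $\omega_0+\sum_j\omega_jX_j$. The $\omega_j$ are fixed integers of $O(c)$ digits. In the first layer, $\omega_0$ also absorbs the shift by $A$.

To compute one neuron, copy the stack, which is one instruction. Pop each $X_j$ into a register, multiply it by $\omega_j$, and add it to a signed accumulator. Add $\omega_0$ and apply $\sigma$ to obtain an integer $Y\ge0$. Lemma~\ref{lem:digits}, with $y=Y+\frac12$ and $e=c_0$, pushes $\lfloor Y/2^{c_0}\rfloor$ onto the stack of the new layer. For the output neuron, omit $\sigma$ and the digit extraction, and halve the accumulator $2c_0$ times. Each neuron takes $O(nc)$ instructions on $O(1)$ registers. Since $d\le n$, the total cost, including the encoding, is $O(n^2Lc)$.

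For the second bound, suppose that a layer has $M$ nonzero weights. First write each stored word once for each nonzero weight that reads it. Then permute the $M$ words so that those needed by the same neuron are consecutive. The permutation is known in advance. Radix sort by destination, with three stacks, realizes it by a fixed sequence of $O(M\log S)$ word moves. Each neuron now pops only its own words. Summing over the layers and adding the encoding gives size $O(Sc\log S)$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Put $u=\lfloor n/20\rfloor$, $v=\lfloor L/60\rfloor$, $N=u^2v-1$, and
\[
E=\frac{B^{60v}(10u)^{30v}}{10^5(u^2v)^{10}}\ge10^{14}(10uB)^v.
\]
\citet[Section 2.2]{ob} prove the following. Every continuous function on $[0,1]$ that is bounded by $E$ in absolute value and affine between consecutive points $i/N$ is computed by a network of width at most $n$, depth at most $L$, and weights and biases in $[-B,B]$.

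Let $M=\lfloor N/2\rfloor$ and $V=\lfloor E/(8\epsilon)\rfloor\ge16$. Let $\phi_i$ be the triangle of height $1$ on $[(2i-2)/N,2i/N]$. Consider the $V^M$ targets that equal $8\epsilon\sum_{i=1}^Ma_i\phi_i(x_1)$ for $x_1\in[0,1]$, where $a_i\in\{0,\dots,V-1\}$.

Fix a network $\Ncal$. The set where $\phi_i(x_1)\ge\frac12$ has probability $1/(2N)$. At each of its points, $\Ncal$ is within $\epsilon$ of $8\epsilon a\phi_i$ for at most one integer $a$. Let $\hat a_i$ be the value that occurs on more than half of this set, or $0$ if there is none. For a target with $a_i\ne\hat a_i$, the approximation fails on a part of this set with probability at least $1/(4N)$. So every target that $\Ncal$ approximates differs from $\hat a$ in at most $4N/100\le M/2$ places.

Hence $\Ncal$ approximates at most $2^MV^{M/2}\le V^{3M/4}$ of the targets. At least $V^{M/4}$ different networks are needed, and so some target needs $\Omega(M\log V)$ bits. Finally, $M=\Omega(n^2L)$ and $\log V=\Omega(L\log(nB)+\log(1/\epsilon))$.
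\end{proof}

\section{Proofs from Section~\ref{sec:gap}}\label{app:gap}

\subsection{The Target Network}

Write $m=2^\mu$, and put $r=\mu^3$, $s=2\mu^2$ and $\kappa=3rs$. Let $H$ be the set of pairs $(i,j)\in\{0,\dots,m-1\}^2$ with $|i-j|\in\{0,1,2,4,\dots\}$. A string $a$ of $r|H|s$ bits describes matrices $A_1,\dots,A_r$ that are supported on $H$ and have entries in $\{0,\dots,2^s-1\}$. Define
\[
P=A_r\cdots A_1,\qquad\tau(a)=\tr P.
\]
Each $A_\ell$ has row sums at most $(2\mu+1)2^s\le2^{2s}$. So the entries of each partial product sum to at most $m2^{2rs}<2^\kappa$. For $\rho\in\{0,1\}^\kappa$, let $g_m(a,\rho)$ be the inner product modulo $2$ of $\rho$ with the $\kappa$ binary digits of $\tau(a)$.

\begin{lemma}\label{lem:target}
There is a simple network $F_m:[0,1]\to[0,1]$ of size $\tO(m)$ and depth at least $m$ such that $F_m(x)=g_m(a,\rho)$ outside a set of measure $1/m$, where $(a,\rho)$ are the leading binary digits of $x$.
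\end{lemma}

\begin{proof}
Let $N=\tO(m)$ be the least power of two that is at least $r|H|s+\kappa$. Apply Lemma~\ref{lem:digits} to $2^{N+\mu}x$ with $k=N$ and $e=\mu$. Its assumption fails on a set of measure $2^{-\mu}$. By Lemma~\ref{lem:tree}(c), we obtain the first $N$ digits of $x$ in one layer.

Put $t=2^{-\kappa}$. In parallel, use Lemma~\ref{lem:tree}(b) to create $y=(t^{j+1})_{0\le j<m}$. To make the two computations end together, delay the start of the shorter one. This costs $O(1)$ neurons per layer. From here on, carry the digits of $a$ and $\rho$ until they are used.

Next apply $A_1,\dots,A_r$ to $y$. All intermediate vectors have entries in $[0,1]$, since $t2^{2rs}\le1$. To apply one matrix, use \eqref{eq:gate} to multiply the $j$-th coordinate by each digit of each entry in column $j$. Double each product according to the position of its digit, and sum within each row. All $r$ matrices together take $O(rs)$ layers, each with $O(N)$ neurons and nonzero weights.

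By Lemma~\ref{lem:tree}(a), form $\sum_it^{m-1-i}(Py)_i$. Doubling it $\kappa(2m-1)$ times gives the integer
\[
Z=\sum_{i,j}P_{ij}\,2^{\kappa(m-1+i-j)}.
\]
There are no carries in base $2^\kappa$, because the entries of $P$ sum to less than $2^\kappa$. The digit at position $m-1$ in this base is therefore $\tau(a)$. Apply Lemma~\ref{lem:digits} to $Z+\frac12$ with $e=0$, pop down to this block, and compute its inner product with $\rho$ by \eqref{eq:gate}. Finally apply $\clip$, so that the output lies in $[0,1]$ for every $x$. Carrying $\rho$ through these last stages costs $O(m\kappa^2)$, and every other stage also has size $\tO(m)$.
\end{proof}

\subsection{Evaluating a Narrow Network}

In this subsection $N$ denotes a dimension. The first lemma is a variant of the algorithm of \citet{lll} in which each step makes a large amount of progress.

\begin{lemma}\label{lem:sda}
Let $y\in\Z^N\setminus\{0\}$ have $p$-bit entries, and let $k\ge1$. Put $Y=\|y\|_\infty$ and $E=2^{(N+1)^2(k+1)}$. In time $\tO(\poly(N)(p+k))$ one can find an integer $1\le q\le E$ and $v\in\Z^N$ with $\|qy-Yv\|_\infty<2^{-k}Y$.
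\end{lemma}

\begin{proof}
Consider the lattice of vectors $(qY,E(qy-Yv))$ with $q\in\Z$ and $v\in\Z^N$. Start with the basis $b_i=(0,EYe_i)$ for $i\le N$ and $b_{N+1}=(Y,Ey)$. Its Gram--Schmidt lengths $r_1,\dots,r_{N+1}$ are $EY,\dots,EY,Y$.

While $r_i>2^{k+1}r_{i+1}$ for some $i$, do the following. Project $b_i,b_{i+1}$ orthogonally to $b_1,\dots,b_{i-1}$. Apply (F2) to the Gram matrix of the projections, with denominators cleared, and transform $b_i,b_{i+1}$ by the resulting matrix. Then size-reduce the basis: subtract integer multiples of earlier vectors from later ones, so that all Gram--Schmidt coefficients have magnitude at most $\frac12$.

The new length $r_i'$ is the minimum of the projected planar lattice. It is at least $\min\{r_i,r_{i+1}\}$, and Minkowski's theorem bounds it from above:
\[
r_{i+1}\le r_i'\le\sqrt{2r_ir_{i+1}}<2^{-k/2}r_i.
\]
The product $r_ir_{i+1}$ and the other lengths are unchanged, so all lengths stay in $[Y,EY]$. The potential $\sum_{i\le N}\log(r_1\cdots r_i)$ thus stays in an interval of length $N^2\log E$, and each step decreases it by at least $k/2$. Hence there are $O(N^4)$ steps.

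We next bound the cost of a step. A size-reduced vector has norm at most $\sqrt{N+1}\,EY$. The Gram--Schmidt coefficients, the squared lengths and the projected Gram matrix are ratios of minors of the integer Gram matrix. Fraction-free elimination computes them with $\poly(N)$ integer operations. When the vectors are size-reduced in order, each undergoes at most $N$ subtractions, and each subtraction multiplies its norm by at most $1+2\sqrt{N+1}\,E$. So all integers have $\poly(N)(p+k)$ bits, and (F1) and (F2) give the time bound.

At termination $r_1\le2^{(k+1)N}r_i$ for every $i$. Taking the geometric mean gives
\[
\|b_1\|\le2^{(k+1)N}YE^{N/(N+1)}=2^{-k-1}EY.
\]
The pair $(q,v)$ of $b_1$ therefore has $|q|\le E$ and satisfies the required inequality. If $q=0$, then $v\ne0$ and $\|b_1\|\ge EY$, which is impossible. Change the sign of $b_1$ if $q<0$.
\end{proof}

Call $y,\bar y\in\Z^N$ \emph{$k$-equivalent} if $\sign\inner{h,y}=\sign\inner{h,\bar y}$ for all $h\in\Z^N$ with $\|h\|_1\le2^k$, where $\sign0=0$. The next proof is that of \citet{ft}, with Lemma~\ref{lem:sda} as its subroutine.

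\begin{lemma}\label{lem:ft}
Given $y\in\Z^N$ with $p$-bit entries and $k\ge1$, a $k$-equivalent vector with $O(N^3k)$-bit entries can be found in time $\tO(\poly(N)(p+k))$.
\end{lemma}

\begin{proof}
Assume $y\neq0$. Take $q,v$ from Lemma~\ref{lem:sda} and put $y'=qy-Yv$. Then $\|y'\|_\infty<Y$ and $\|v\|_\infty\le q\le E$. If $y_i\in\{0,\pm Y\}$, then $y_i'$ is a multiple of $Y$, and so it is zero. Thus $y'$ has strictly smaller support than $y$. For integer $h$ with $\|h\|_1\le2^k$,
\[
q\inner{h,y}=Y\inner{h,v}+\inner{h,y'},\qquad|\inner{h,y'}|<Y.
\]
So $\inner{h,y}$ has the sign of $\inner{h,v}$ if this is nonzero, and the sign of $\inner{h,y'}$ otherwise.

Repeat with $y'$ until it becomes zero. We get $v_1,\dots,v_J$ with $J\le N$, such that $\inner{h,y}$ has the sign of the first nonzero $\inner{h,v_j}$, and vanishes if there is none. Let $K=2^{k+1}E$ and $\bar y=\sum_jK^{J-j}v_j$. Since $|\inner{h,v_j}|\le K/2$, the same rule gives the sign of $\inner{h,\bar y}$.
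\end{proof}

\begin{lemma}\label{lem:eval}
Given a network of width $w$ and bit complexity $T$, and an input with $p$-bit rational coordinates, its output can be computed exactly, as a fraction, in time $\tO(\poly(w)(T+p))$.
\end{lemma}

\begin{proof}
Let $N=w+1$, and let layer $\ell$ have description length $T_\ell\ge1$. Pad all layers with zeros to dimension $w$, and append a constant coordinate to make the affine maps linear. Multiply the $\ell$-th map by the product of its denominators. This gives an integer $N\times N$ matrix $M_\ell$ with absolute row sums at most $2^{k_\ell}$, where $k_\ell=T_\ell+\lceil\log N\rceil$. Scale the augmented input to an integer vector as well. By positive homogeneity, it suffices to apply the maps $y\mapsto\sigma(M_\ell y)$ for $\ell<L$, then apply $M_L$, and take the ratio of the output coordinate to the appended one.

For an interval $I$ of hidden layers, put $k_I=\sum_{\ell\in I}k_\ell$. When these layers are run on $y$, let $D_\ell$ be the diagonal $0/1$ matrix that marks the positive preactivations in layer $\ell$. Let $J_I(y)$ be the ordered product of the matrices $D_\ell M_\ell$, so that the block outputs $J_I(y)y$.

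Once the earlier $D_\ell$ are fixed, each preactivation in $I$ has the form $\inner{h,y}$, with $h$ integral and $\|h\|_1\le2^{k_I}$. By induction on the layers, $k_I$-equivalent vectors therefore have the same matrices $D_\ell$, and the same $J_I$.

To compute $J_I(y)$, first replace $y$ by a $k_I$-equivalent $\bar y$ from Lemma~\ref{lem:ft}. If $I$ is one layer, compute $J_I(\bar y)$ directly. Otherwise split $I$ into an earlier half $I_1$ and a later half $I_2$, compute recursively
\[
J_1=J_{I_1}(\bar y),\qquad J_2=J_{I_2}(J_1\bar y),
\]
and return $J_2J_1$.

Both recursive calls receive vectors of $\poly(N)k_I$ bits. Charge their initial roundings, and the two products, to $I$. This costs $\tO(\poly(N)k_I)$. There are $O(\log L)$ levels, and on each level the $k_I$ sum to $O(T\log N)$. The first rounding and the final products cost $\tO(\poly(N)(T+p))$.

On a multitape machine, keep the recursion frames on a stack tape and read the layers from left to right. A call holds $\poly(N)$ numbers and scans only the description of its own interval. So data movement costs at most a further factor of $\poly(N)$.
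\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $F_m$ from Lemma~\ref{lem:target}, and let $\Ncal$ be the approximating network. We build the circuit in four steps. Each step after the first uses polylogarithmically many copies of the previous circuit and $\tO(m)$ further gates.

\paragraph{Computing $g_m$ on most inputs.}
Given $(a,\rho)$, append $T+3$ random digits to obtain a dyadic number $\tilde x\in[0,1)$. Output $1$ exactly when $\Ncal(\tilde x)>\frac12$. By Lemma~\ref{lem:eval} and (F3), this takes a circuit of size $\tO(w^C(T+m))$ for an absolute constant $C$.

If $(a,\rho)$ is uniform, then $\tilde x$ is distributed as the truncation of a uniform $x$. The Lipschitz bound gives $|\Ncal(\tilde x)-\Ncal(x)|\le\frac18$. Since $\frac13+\frac18<\frac12$, the output differs from $g_m(a,\rho)$ with probability at most $\frac1{100}+\frac1m$.

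\paragraph{Computing $\tau$ on most inputs.}
By Markov's inequality, for all but a $\frac1{20}+o(1)$ fraction of the strings $a$, the error probability conditioned on $a$ is at most $\frac15$. The $j$-th digit of $\tau(a)$ equals $g_m(a,\rho)\oplus g_m(a,\rho\oplus e_j)$. For such an $a$ and uniform $\rho$, two calls give this digit with probability at least $\frac35$. Take the majority of $O(\mu)$ independent trials for each digit. The resulting circuit computes $\tau(a)$, for uniform $a$, with error probability at most $\frac1{20}+o(1)$.

\paragraph{Computing $\tau$ modulo a prime on every input.}
Fix a prime $p$ with $2^{\mu^2}<p<2^{\mu^2+1}$. View $a$ as a vector of $r|H|$ integers, so that $\tau$ is an integer polynomial of degree $r$. Given $a^*$, draw a vector $u$ with independent uniform $s$-bit entries. For each $\xi=1,\dots,5r$, draw a fresh vector $v$ of the same kind and query the previous circuit at
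\[
a^{(\xi)}=p\lfloor v/p\rfloor+\big((a^*+\xi u)\bmod p\big),
\]
where the operations are entrywise. If an entry exceeds $s$ bits, use an arbitrary answer.

The entries of one query are independent, and each is within $O(p2^{-s})$ of uniform in total variation. Since $r|H|p2^{-s}=o(1)$, each answer is wrong with probability at most $\frac1{20}+o(1)$. By Markov's inequality, fewer than $2r$ answers are wrong with probability at least $\frac78-o(1)$.

Modulo $p$, the correct answers are the values of $\xi\mapsto\tau(a^*+\xi u)$, a polynomial of degree at most $r$. As $2(2r-1)+r<5r$, Berlekamp--Welch decoding \citep[see][]{gs} recovers it in time $\poly(r,\log p)$. Its value at $0$ is $\tau(a^*)\bmod p$.

\paragraph{Encoding a graph.}
Let $G_{vu}$ be the number of edges from $u$ to $v$, and let $Q_i$ be the diagonal indicator matrix of $U_i$. Pad these matrices with zeros to dimension $m$. The required count is
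\[
\tr(GQ_k\cdots GQ_1)\le m^k<p.
\]
It suffices to write $G$ as a product of $O(\mu^2)$ matrices with $0/1$ entries and support in $H$, computed from the edge list by a circuit of size $\tO(m)$. Indeed, $O(k\mu^2)\le r$ for large $m$, and we can pad with identity matrices to obtain $a^*$.

Place a record for each vertex in the first $m/2$ positions, and a record for each edge in the rest. Each record carries a value. We use three linear operations on the vector of values.
\begin{itemize}
\item \emph{Zeroing} some values is a diagonal matrix.
\item \emph{Sorting} the records by a key takes $O(\mu^2)$ rounds of the bitonic network of \citet{batcher}. Each round conditionally swaps disjoint pairs of positions that differ by a power of two. It is thus a permutation matrix supported on $H$.
\item \emph{Prefix summation} within each run of equal keys takes $\mu$ rounds. In round $j=0,\dots,\mu-1$, every position $i$ simultaneously adds the value at position $i-2^j$, if that position exists and has the same key.
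\end{itemize}
The key of a vertex is its own name. First zero the edge values. Sort with each edge keyed by its source, placing the vertex first among equal keys, and take prefix sums. Every edge now holds the value of its source. Next zero the vertex values. Sort with each edge keyed by its destination, placing the vertex last, and take prefix sums. Every vertex now holds the sum over its incoming edges. Finally zero the edge values and sort back to the original order.

The composite map is $G$. The matrices depend only on the records, not on the values. They are found by running the sorting networks on the $O(\mu)$-bit records, which takes $\tO(m)$ gates.
\end{proof}

\subsection{Simulating Machines}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
A fixed multitape machine can be run for $t$ steps by $O(t)$ instructions on $O(1)$ registers, as in \citet{ss}. Each tape is a pair of stacks, and the state is a fixed number of bits. The transition is a Boolean function of the state and the top symbols. Each new stack is one of $O(1)$ candidates, which we clip to $[0,1]$ and select by \eqref{eq:gate}. A fixed string is written on a tape by pushing its bits.

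For (a), use Lemma~\ref{lem:encode} with $c_0=T_0+\lceil\log(2/\epsilon)\rceil$. Replacing $x$ by its encoded value changes the target's output by at most $\epsilon/2$. Write the target's description on a tape, run the algorithm of Lemma~\ref{lem:eval}, and round the result to a multiple of $2^{-c_0}$. Pop its positive and negative parts into registers, halve them $c_0$ times, and subtract.

For (b), read the digits of $x$ as in Lemma~\ref{lem:target}. Write the circuit on a tape and evaluate it by (F3). The result equals $F_m(x)$ whenever the digit extraction succeeds.
\end{proof}

\section{Proof from Section~\ref{sec:track}}\label{app:track}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Let $k$ be large. The first $(w+1)k$ digits of a uniform $x$ form a uniform vector $y=(y_0,\dots,y_w)\in\{0,\dots,2^k-1\}^{w+1}$. The target reads these digits by Lemma~\ref{lem:digits} with $e=2$, which succeeds with probability $\frac34$, and places $y$ in $w+1$ registers. It then performs $k$ layers of the simultaneous update $y_j\gets y_j+y_{j+1}$ for $j<w$. Its width is $O(w)$ and its depth is $L=\Theta_w(k)$. After $\ell$ updates, the first register holds
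\[
z_\ell=\sum_{j=0}^w\binom\ell jy_j,
\]
in terms of the initial vector $y$.

Any $w+1$ of the values $z_1,\dots,z_k$ form a vector $My$, where $M$ is an integer matrix with entries at most $k^w$. It is invertible, since a polynomial of degree at most $w$ is determined by $w+1$ values. By Cramer's rule, $\|M^\top u\|_\infty\ge k^{-O_w(1)}$ whenever $\|u\|_\infty=1$.

If $My$ is within $\ell_\infty$ distance $\frac13$ of the hyperplane $\{z:\inner{u,z}=\theta\}$, then $|\inner{M^\top u,y}-\theta|\le(w+1)/3$. Condition on all coordinates of $y$ except one at which $|M^\top u|$ is largest. This shows that the event has probability at most $k^{O_w(1)}2^{-k}$.

Now let $\Ncal$ have width $w$ and track the target. Suppose that the neurons assigned to $w+1$ of the $z_\ell$ lie in layers $t,\dots,t+q$. Their scaled values are a function of the at most $w$ values in layer $t$. This function is affine on each of at most $2^{wq}$ activation patterns, so its image lies in $2^{wq}$ hyperplanes of $\R^{w+1}$. With probability at least $\frac14$, both the digit extraction and the tracking succeed. Hence
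\[
\tfrac14\le2^{wq}\,k^{O_w(1)}\,2^{-k},
\]
which gives $q\ge k/(2w)$ for large $k$.

Order the $k$ assigned neurons by layer, and divide them into $\lfloor k/(w+1)\rfloor$ consecutive groups of $w+1$. In each group the first and last layers are at least $k/(2w)$ apart. So the depth of $\Ncal$ is $\Omega_w(k^2)=\Omega_w(L^2)$.
\end{proof}

\end{document}
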